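\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}
\newenvironment{myproof}[1]{\paragraph{Proof of #1:}}{\hfill$\square$\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rk}{\operatorname{rank}}
\newcommand{\KL}{\operatorname{KL}}

\title{Online Detection of Changes from a Few Projections:\\ How Quickly Can One Know When to Retrain or Update?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

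\begin{abstract}
Monitoring projections of a high--dimensional data stream is a cheap way to decide when a network needs retraining or a portfolio needs updating. We determine the best detection delay attainable by any procedure that sees $k$ projections of each $d$--dimensional observation and has mean time to false alarm at least $\gamma$. For detecting that an update would reduce the risk, while ignoring all other changes, we obtain the minimax delay up to constants for all $k$ and $d$, both for projections chosen in advance and for projections steered by the data. The optimal detectors are valid for nonstationary, non--Gaussian time series. For detecting a new factor of strength $\theta$ in Gaussian data we obtain the exact asymptotics. With one projection and $d^3\le\gamma\le e^{d^2}$, the minimax delay is $(1+o(1))\,d^2\theta^{-2}\log\log\gamma$, whereas projections chosen in advance need order $d^2\log\gamma$. The optimum is attained by a CUSUM of squared projections whose projection vector follows Oja's rule. The lower bounds rest on a transportation inequality for the posterior distribution.
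\end{abstract}

\section{Introduction}

A trained network or an optimized portfolio should be replaced when the data have changed enough to make this worthwhile, and checking should cost much less than replacing. \citet{Steland2026} proposed to reduce each incoming vector $Y_t\in\R^d$ to one projection $v^\top Y_t$, a network output or a portfolio return, and to run a cumulated sum (CUSUM) detector on its square. He derived limit laws under the null hypothesis and under local changes of the second moment of this projection. That theory takes the projection as given. It leaves open how much is lost by looking through projections, and which ones should be used.

The financial example shows why this matters. The risk of a portfolio can stay constant while a new hedge makes it far from optimal. Conversely, doubling the covariance matrix doubles the risk and leaves the optimal weights unchanged. A new risk factor orthogonal to $v$ is never seen at all. The same three effects occur for the output layer of a network.

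We therefore study all detectors that access the stream through $k$ linear projections per time point. The projections may be \emph{preset}, that is, chosen from the training sample or at random, or they may be \emph{steered} by the values seen so far. False alarms are controlled by a lower bound $\gamma$ on the average run length, and we write $L=\log\gamma$.

Our first result concerns the question whether an update pays. For a model with $r$ outputs and $s=\min(k,r)$, the minimax delay for detecting that refitting would reduce the risk by order $\varrho^2$ is of the order
\[
\frac{r}{\varrho^2}\Big(d\sqrt{\frac{L}{ks}}+\frac{L}{s}\Big)\quad\text{if steered,}\qquad
\frac{r}{\varrho^2}\Big(d\sqrt{\frac{L}{ks}}+\frac{dL}{ks}\Big)\quad\text{if preset.}
\]
The optimal detectors keep their false alarm guarantee under all changes, within a regularity class, that leave the model optimal.

Our second result concerns a new factor that raises the variance in an unknown direction from $1$ to $1+\theta$. For fixed $k$, $d\to\infty$ and $d^3\le\gamma\le e^{d^2}$, the minimax delay is
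\begin{equation}\label{ck}
(1+o(1))\,\frac{d^2\log\log\gamma}{2c_k\theta^2},\qquad\text{where}\quad c_1=\tfrac12,\quad c_2=\tfrac98,\quad c_k=k-1\ \ (k\ge3).
\end{equation}
Preset projections need order $d^2\log\gamma$. Thus steering replaces the logarithm familiar from sequential analysis by an iterated logarithm. The optimal detector is recursive and stores $O(kd)$ numbers.

For a fixed model and $\gamma\to\infty$, the optimal delay is $\log\gamma$ divided by an information number \citep{Lorden1971,Lai1998}. \citet{Gopalan2021} and \citet{Veeravalli2024} extend this theory to controlled sensing with finitely many post--change parameters. In that limit the time spent on finding an informative measurement is a remainder term, whereas in \eqref{ck} it is the leading term. \citet{Cao2019} detect mean changes from preset sketches, and \citet{Xie2020} and \citet{Bao2026} monitor covariance matrices from complete observations. Monitors aimed at harmful changes or at suboptimality are given by \citet{Podkopaev2022} and \citet{Zheng2026}. \citet{Kong2018} show that the gain from a linear fit can be estimated from far fewer complete observations than the fit requires. Adaptive quadratic measurements have been studied for estimation and regret by \citet{Lattimore2021}, \citet{Huang2021} and \citet{Blanchard2026}, with bounds that match up to logarithmic factors. The effect in \eqref{ck} lies below that resolution. To our knowledge, neither of the two minimax delays was known.

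Several ideas come from earlier work. The steering rule is that of \citet{Oja1982}, driven by randomly perturbed measurements as in the power method of \citet{Huang2021}. Its initial phase resembles an unstable Ornstein--Uhlenbeck process \citep{Li2017}. Our first information bound follows the scheme of \citet{Acharya2022} for interactive testing of discrete distributions, which bounds the evidence per step by what has been learned so far; see also \citet{Chen2022}. Passing from Fisher information to mutual information by a logarithmic Sobolev inequality appears in \citet{Aras2019}. Geometric growth bounds for the overlap with a planted vector were proved for matrix--vector queries by \citet{Simchowitz2018}. To get the exact growth rate we introduce a potential that discounts the information spent on directions already measured.

Section~\ref{Sec:Framework} introduces the two problems and the detectors. Section~\ref{Sec:Delays} states the minimax delays, and Section~\ref{Sec:Info} the information bounds behind them. Section~\ref{Sec:Appl} returns to networks and portfolios. All proofs are in Section~\ref{Sec:Proofs}.

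\section{Monitoring Framework}\label{Sec:Framework}

Let $Y_1,Y_2,\ldots\in\R^d$ be the observations of the monitoring period. The training sample is regarded as fixed. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ and $\|\cdot\|_{op}$ for the Frobenius and spectral norms, and $\langle\cdot,\cdot\rangle$ for the Euclidean or Frobenius inner product.

A \emph{detector with $k$ projections}, $1\le k\le d$, may use a random element $\omega$ independent of the stream. At time $t$ it selects a matrix $V_t\in\R^{d\times k}$ and observes
\[
Z_t=V_t^\top Y_t .
\]
Here $V_t$ is measurable with respect to $\calF_{t-1}$, where $\calF_t=\sigma(\omega,Z_1,\ldots,Z_t)$. The detector signals at an $(\calF_t)$--stopping time $\tau\ge1$. It is \emph{preset} if all $V_t$ are functions of $\omega$. The single--projection rules of \citet{Steland2026} are preset, with $k=1$ and constant $V_t$.

A detection problem is specified by classes $\calP_\nu$ of laws with a change after time $\nu\ge0$ and a no--change class $\calP_\infty$. Following \citet{Pollak1985}, its minimax delay is
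\[
\calD=\inf\Big\{\sup_{\nu\ge0}\ \sup_{\P\in\calP_\nu}\E(\tau-\nu\mid\tau>\nu)\ :\ \inf_{\P\in\calP_\infty}\E\tau\ge\gamma\Big\},
\]
where the infimum extends over all detectors with $k$ projections. Restricting it to preset detectors defines $\calD^{pre}$. The detectors below satisfy the stronger constraint
\begin{equation}\label{FA}
\P(\tau\le t)\le \frac{t}{2\gamma},\qquad t\ge0,\ \P\in\calP_\infty,
\end{equation}
which implies $\E\tau\ge\gamma$. In particular, the choice $\gamma=t_0/(2\alpha)$ gives a closed--end procedure of level $\alpha$ for the horizon $t_0$.

\subsection{Detecting that an update pays}

Split $Y_t=(R_t,F_t)$, where $R_t\in\R^r$ holds the residuals of the deployed model and $F_t\in\R^p$ the features available for correcting it. We assume $r\le p$, so that $d=r+p\le2p$. Let $M_t$ be the conditional second moment matrix of $Y_t$ given $Y_1,\ldots,Y_{t-1}$. Denote its feature block by $M_t^F$ and its $p\times r$ cross block by $B_t$. The best linear correction lowers the conditional mean squared error by
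\begin{equation}\label{gain}
\tr\big(B_t^\top (M_t^F)^{-1}B_t\big).
\end{equation}
Under Assumption A--i below, this gain is within a constant factor of $\|B_t\|_F^2$.

\emph{Problem I.} The class $\calP_\nu$ consists of the laws satisfying A--i with $B_t=0$ for $t\le\nu$ and $B_t=B$ for $t>\nu$, where $B$ is a fixed matrix with $\|B\|_F\ge\varrho$. In $\calP_\infty$ we have $B_t=0$ for all $t$.

\emph{Two--stage detector:} Put $k'=\max(1,\lfloor k/2\rfloor)$ and $s'=\min(k',r)$. Let $p'=p$ in the steered version and $p'=k'$ in the preset version. For constants $C_1,C_2$ chosen in the proof, set
\begin{equation}\label{cycle}
b_0^2=\frac{s'p'\varrho^2}{4rp},\qquad n=\Big\lceil C_2\,b_0^{-2}\big(p'\sqrt{s'L/k'}+L\big)\Big\rceil .
\end{equation}
Repeat the following cycle of length $2n$ until a signal is given.
\begin{enumerate}
\item Draw uniformly distributed orthonormal frames $U_1\in\R^{r\times s'}$ and $U_2\in\R^{p\times p'}$. Write $\tilde R_t=U_1^\top R_t$ and $\tilde F_t=U_2^\top F_t$.
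\item For $n$ steps, observe $\tilde R_t$ and a uniformly chosen set of $k'$ coordinates of $\tilde F_t$. With $D_t$ the diagonal indicator matrix of this set, compute $\hat B=\frac{p'}{nk'}\sum_tD_t\tilde F_t\tilde R_t^\top$ and $A=\hat B/\|\hat B\|_F$, where $0/0=0$.
\item For $n$ further steps, observe $\tilde R_t$ and $A^\top\tilde F_t$. Signal if $\calT=\sum_t\tilde F_t^\top A\tilde R_t\ge C_1\sqrt{nL}$.
\end{enumerate}
The preset version observes all of $(\tilde R_t,\tilde F_t)$ in both stages. For $k\ge2$, at most $k$ projections are used per step. For $k=1$, each step needs only the product $xy$ of two unit projections. We then observe $x+ey$ for an independent random sign $e$, and replace $xy$ by
\begin{equation}\label{polar}
\tfrac12e(x+ey)^2=xy+\tfrac12e(x^2+y^2).
\end{equation}

\subsection{Detecting a new factor}

Now suppose the pre--change covariance matrix is known and has been standardized to $I$. Fix $0<\theta<K$.

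\emph{Problem II.} Under $\calP_\nu$ the observations are independent, with law $\calN(0,I)$ for $t\le\nu$ and $\calN(0,I+\Delta)$ for $t>\nu$. Here $\Delta$ is any positive semidefinite matrix, of any rank, with $\theta\le\|\Delta\|_{op}\le K$. Under $\calP_\infty$ the observations are i.i.d.\ $\calN(0,I)$.

The constants in \eqref{ck} are
\begin{equation}\label{ckdef}
c_k=\max_{0\le a\le1}(1-a)(k-1+2a),
\end{equation}
and the maximum is attained at $a=\max\{0,(3-k)/4\}$. With this $a$, put
\begin{equation}\label{tuning}
\eta=\frac{\sqrt{1-a}\,\theta}{d-1},\qquad\lambda=\frac{c_k\theta^2}{2(d-1)^2},\qquad\ell=(\log L)^{1/4},\qquad\delta=\frac{\sqrt{\lambda L}}{\ell^2}.
\end{equation}

\emph{Oja--CUSUM detector:} Start from any unit vector $v_0$ and $W_0=0$. At time $t$, draw a uniform orthonormal system $w_1,\ldots,w_k$ orthogonal to $v_{t-1}$, and observe
\[
Z_{t1}=\big(\sqrt{1-a}\,v_{t-1}+\sqrt a\,w_1\big)^\top Y_t,\qquad Z_{tj}=w_j^\top Y_t,\quad 2\le j\le k.
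\]
Update the projection vector by
\[
\xi_t=\sqrt a\,(Z_{t1}^2-1)w_1+Z_{t1}\sum_{j=2}^kZ_{tj}w_j,\qquad v_t=\frac{v_{t-1}+\eta\xi_t}{|v_{t-1}+\eta\xi_t|},
\]
and the CUSUM statistic by
\begin{equation}\label{cusum}
X_t=\delta(|Z_t|^2-k)-4k\delta^2,\qquad W_t=\max(0,W_{t-1}+X_t).
\end{equation}
Signal as soon as $W_t\ge\log(2\gamma)$. The step size $\eta$ is constant, so no restarts are needed.

\section{Minimax Delays}\label{Sec:Delays}

\subsection{Assumptions}

Problem I uses the following regularity condition, with a fixed constant $K\ge16$.

\medskip\noindent\textbf{Assumption A--i} The eigenvalues of $M_t$ lie in $[1/K,K]$, and for every $d\times d$ matrix $A$ with $\|A\|_F\le1$,
\[
\E\Big(\exp\big(|Y_t^\top AY_t-\tr(AM_t)|/K\big)\,\Big|\,Y_1,\ldots,Y_{t-1}\Big)\le2 .
\]

This is a conditional Hanson--Wright inequality. It allows the diagonal blocks of $M_t$, and the shape of the conditional law, to vary with time and with the past. It holds for independent centered Gaussian vectors whose covariance eigenvalues lie in $[1/2,2]$. Indeed, the centered quadratic form is then $X=\sum_i\mu_i(g_i^2-1)$ with standard normal $g_i$ and $\sum_i\mu_i^2\le4$. Hence $\E e^{|X|/8}\le2e^{1/8}$, and $\E e^{|X|/16}\le2$ by Jensen's inequality.

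\subsection{When an update pays: Non--asymptotic rates}

\begin{Theorem}\label{ThI}
In Problem I, let $1\le r\le p$, $1\le k\le d$, $0<\varrho\le1/6$ and $\gamma\ge(d/\varrho)^3$. Put $s=\min(k,r)$. Then, up to factors depending only on $K$,
\[
\calD\asymp\frac{r}{\varrho^2}\Big(d\sqrt{\frac{L}{ks}}+\frac Ls\Big),\qquad
\calD^{pre}\asymp\frac{r}{\varrho^2}\Big(d\sqrt{\frac{L}{ks}}+\frac{dL}{ks}\Big).
\]
The two versions of the two--stage detector attain these rates and satisfy \eqref{FA}. The lower bounds already hold for independent Gaussian observations with known pre--change law $\calN(0,I)$.
\end{Theorem}

The case $k=d$ is that of complete observations, so the theorem gives the price of projecting. If $r\asymp d$, then
\[
\calD\asymp\frac dk\cdot\frac{d\sqrt L+L}{\varrho^2}.
\]
One complete observation is then worth $d/k$ steered ones, for every $\gamma$. For preset projections the exchange rate grows to $(d/k)^2$ when $L\ge d^2$. If $r=1$, then $\calD\asymp(d\sqrt{L/k}+L)/\varrho^2$, and the price is at most of order $\sqrt{d/k}$. In general, steering improves the order of the delay exactly when $L\gg ks$ and $d\gg k$.

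\subsection{A new factor: An iterated logarithm with exact constant}

\begin{Theorem}\label{ThII}
In Problem II, fix $k,\theta,K$ and let $d\to\infty$ with $d^3\le\gamma\le e^{d^2}$. Then
\[
\calD=(1+o(1))\,\frac{d^2\log\log\gamma}{2c_k\theta^2},\qquad\calD^{pre}\asymp d^2\log\gamma .
\]
The Oja--CUSUM detector attains the first expression and satisfies \eqref{FA} for large $d$.
\end{Theorem}

If the direction of the factor were known, a delay of order $\log\gamma$ would suffice. Throughout the range of Theorem~\ref{ThII}, this classical term is negligible compared with $\calD$.

\begin{Remark}
The upper bounds in both theorems hold conditionally on the whole pre--change history. So the theorems also hold for the worst--case criterion of \citet{Lorden1971}. Our bound on the relative error of the Oja--CUSUM delay is $O((\log\log\gamma)^{-1/4})$, so Theorem~\ref{ThII} should not be read as a numerical approximation for moderate $\gamma$.
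\end{Remark}

\begin{Remark}\label{RemTol}
A model fitted to a finite training sample satisfies the null hypothesis only approximately. The proofs show that \eqref{FA} persists for the two--stage detector if $\|B_t\|_F^2\le L/n$. It persists for the Oja--CUSUM detector if the covariance matrices are at most $(1+\delta)I$. We do not determine the minimax delays for larger tolerances.
\end{Remark}

\section{Information Bounds for Steered Projections}\label{Sec:Info}

The difficulty in the lower bounds is that $V_t$ becomes correlated with the unknown change. We control this correlation in a Bayesian model. Let $G\sim\calN(0,I_N)$ be independent of $\omega$. Given $G=g$, let $Y_1,\ldots,Y_n$ be i.i.d.\ $\calN(0,\Sigma(g))$. We assume that $\Sigma(g)\succeq I/2$ and that $\Sigma$ is smooth with polynomially bounded first derivatives.

For a given detector, $\bar P_n$ denotes the resulting law of $(\omega,Z_1,\ldots,Z_n)$, and $P_n^0$ the law under i.i.d.\ $\calN(0,I)$ data. In lower bounds we may and do assume that $V_t$ has $k$ orthonormal columns. Write $\calN_{g,V}=\calN(0,V^\top\Sigma(g)V)$, and let $J(g,V)$ be the Fisher information matrix of this family with respect to $g$. With $\Gamma=V^\top\Sigma(g)V$ and $\partial_x$ the derivative in direction $x\in\R^N$,
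\begin{equation}\label{Fisher}
x^\top J(g,V)x=\tfrac12\big\|\Gamma^{-1/2}(\partial_x\Gamma)\Gamma^{-1/2}\big\|_F^2 .
\end{equation}

The first bound says that the evidence for a change grows at most quadratically in time, however the projections are steered.

\begin{Theorem}\label{ThQuad}
Suppose that $\KL(\calN_{g,V}\|\calN_{g',V})\le A_1|g-g'|^2$ and $\tr J(g,V)\le A_2$ for all $g,g',V$. Let $\chi^2$ be the chi--square divergence of the mixture $\E\,\calN(0,\Sigma(G))$ from $\calN(0,I_d)$. Then every detector satisfies
\[
\KL(\bar P_n\|P_n^0)\le A_1A_2n^2+n\chi^2 .
\]
\end{Theorem}

The second bound limits the exponential rate at which a single factor can be learned. Theorem~\ref{ThII} shows that this rate cannot be lowered.

\begin{Theorem}\label{ThExp}
Let $N=d$ and $\Sigma(g)=I+\beta gg^\top$ with $\beta>0$. Fix $k$ and $\varepsilon>0$, and suppose that $T=n\beta^2\to\infty$ and $T\beta^2\to0$ as $d\to\infty$. Then, for all large $d$ and every detector, there is a vector $G'\sim\calN(0,I_d)$, defined on an extension of the probability space and independent of $\calF_n$, such that
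\[
\E|G-G'|^2\le e^{(1+\varepsilon)c_kT}.
\]
\end{Theorem}

\begin{Remark}
Take $\beta=\theta/d$. Any unit vector $\hat u$ computed from the observations satisfies $\E\langle\hat u,G\rangle^2\le2+2\E|G-G'|^2$. So $\hat u$ is asymptotically orthogonal to the factor up to time $(1-\varepsilon)d^2\log d/(c_k\theta^2)$. If $\gamma$ is polynomial in $d$, the optimal detector signals after order $d^2\log\log d$ steps. Steering thus helps long before the direction can be estimated.
\end{Remark}

\section{Applications}\label{Sec:Appl}

\subsection{Deep neural networks}

Consider a network with a linear output layer. Let $F_t$ be its last hidden layer and $R_t$ its vector of $r$ prediction errors, each standardized from the training sample. Then \eqref{gain} is the gain from retraining the output layer. Under A--i, the two--stage detector ignores shifts of the features or of the noise level that keep $B_t=0$, and reacts to a positive gain with the smallest possible order of delay. A projection of $Y_t$ is an auxiliary linear neuron, so only $k$ numbers per input have to be logged.

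Problem I needs labels and concerns the output layer only. Without labels, one can take $Y_t$ to be the standardized hidden layer. In the Gaussian model, Theorem~\ref{ThII} then describes how quickly a new source of variation in the features can be noticed.

\subsection{Financial portfolio optimization}

Let $R_t$ be the centered return of the portfolio held, and let $F_t$ collect the centered returns of a basis of the $d-1$ trades whose weights sum to zero. Then $r=1$, every projection is the return of a position, and \eqref{gain} is the variance saved by moving to the minimum variance portfolio. By tracking $k$ positions, a saving of order $\varrho^2$ is detected after order $(d\sqrt{L/k}+L)/\varrho^2$ periods, and no rule is faster in the worst case.

Here the tolerance $L/n$ in Remark~\ref{RemTol} is at least of order $\varrho^2/d$. Suppose that estimation from $m$ training observations leaves an error $\sup_t\|B_t\|_F^2=O_\P(r_d/m)$. For fixed $\varrho$, this is within the tolerance with probability tending to one if $dr_d=o(m)$. That growth condition is implied by the non--sparse case of Assumption A--iv of \citet{Steland2026}.

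\section{Proofs}\label{Sec:Proofs}

The letters $c,C$ denote positive constants that may change from line to line. They depend only on $K$ in Problem I, and only on $k,\theta,K$ in Problem II. We use the following consequence of the inequalities of \citet{Talagrand1996} and \citet{Gross1975}. If $\mu$ has a smooth positive density $f$ with respect to a standard Gaussian measure $\mu_0$, then the quadratic Wasserstein distance $\mathcal W_2$ satisfies
\begin{equation}\label{TG}
\mathcal W_2^2(\mu,\mu_0)\le2\KL(\mu\|\mu_0)\le\int|\nabla\log f|^2\,d\mu .
\end{equation}

In the model of Section~\ref{Sec:Info}, put
\[
\Lambda_t(g)=\sum_{j\le t}\log\frac{d\calN_{g,V_j}}{d\calN(0,I_k)}(Z_j),\qquad S_t=\nabla\Lambda_t(G),\qquad J_t=J(G,V_t).
\]

\begin{Lemma}\label{LemScore}
Let $Q$ be a random orthogonal projector on $\R^N$.
\begin{itemize}
\item[(i)] If $Q$ is $\calF_{t-1}$--measurable, then $\E|QS_t|^2=\E|QS_{t-1}|^2+\E\tr(QJ_t)$.
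\item[(ii)] If $Q$ is $\calF_t$--measurable, then $\E|QG|^2\le2\,\E\rk Q+\E|QS_t|^2$.
\item[(iii)] If $Q$ is $\calF_t$--measurable, there is $G'\sim\calN(0,I_N)$, independent of $\calF_t$, such that $\E|Q(G-G')|^2\le\E|QS_t|^2$.
\end{itemize}
\end{Lemma}

\begin{myproof}{Lemma~\ref{LemScore}}
All expectations are finite by \eqref{Fisher} and the growth assumption. Given $G$ and $\calF_{t-1}$, the increment $S_t-S_{t-1}$ is the score of $Z_t$. It has mean zero and covariance matrix $J_t$, which gives (i).

The projections depend on $G$ only through the observations. Hence the law of $G$ given $\calF_t$ has density proportional to $e^{\Lambda_t(g)}$ with respect to $\calN(0,I_N)$. This function of $g$ is bounded and has a polynomially bounded gradient. Gaussian integration by parts gives
\[
\E|QG|^2=\E\rk Q+\E\langle QG,QS_t\rangle\le\E\rk Q+\tfrac12\E|QG|^2+\tfrac12\E|QS_t|^2,
\]
which is (ii).

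For (iii), condition on $\calF_t$ and $(I-Q)G$. Then $QG$ has a density with respect to the standard Gaussian law on the range of $Q$, with logarithmic gradient $Q\nabla\Lambda_t$. Couple $QG$ optimally with a vector having that Gaussian law, and apply \eqref{TG}. The coupling can be chosen measurably \citep[Corollary~5.22]{Villani2009}. Adding an independent standard Gaussian vector in the range of $I-Q$ gives $G'$, whose law given $\calF_t$ is $\calN(0,I_N)$.
\end{myproof}

\begin{myproof}{Theorem~\ref{ThQuad}}
Let $\tilde P_n$ be the law of $(\omega,Z_1,\ldots,Z_n)$ when $G$ is redrawn independently at each time point. Take $G'$ from Lemma~\ref{LemScore}(iii) with $Q=I$ at time $t-1$. By part (i),
\[
\E|G-G'|^2\le\E|S_{t-1}|^2\le(t-1)A_2 .
\]
Given the past, $Z_t$ has law $\E(\calN_{G,V_t}\mid\calF_{t-1})$ under $\bar P_n$ and $\E(\calN_{G',V_t}\mid\calF_{t-1})$ under $\tilde P_n$. By joint convexity, the expected divergence between these two laws is at most $A_1A_2(t-1)$. The chain rule gives $\KL(\bar P_n\|\tilde P_n)\le A_1A_2n^2/2$.

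Let $f=d\tilde P_n/dP_n^0$. By the Donsker--Varadhan inequality,
\[
\KL(\bar P_n\|P_n^0)=\KL(\bar P_n\|\tilde P_n)+\int\log f\,d\bar P_n\le2\KL(\bar P_n\|\tilde P_n)+\log\int f\,d\tilde P_n .
\]
The laws $\tilde P_n$ and $P^0_n$ arise by applying the same randomized map to $n$ i.i.d.\ complete observations. Data processing therefore gives $\int f\,d\tilde P_n\le(1+\chi^2)^n$.
\end{myproof}

\begin{myproof}{Theorem~\ref{ThExp}}
Put $P_t=V_tV_t^\top$ and $\kappa=T^{-3}$. We first set aside the directions that have been measured heavily. Let $Q_0=I$ and $H_0=0$. Recursively, define
\[
H_t=H_{t-1}+\beta^2Q_{t-1}P_tQ_{t-1},\qquad Q_t=Q_{t-1}-\Pi_t,
\]
where $\Pi_t$ is the spectral projector of $Q_{t-1}H_tQ_{t-1}$ for the eigenvalues exceeding $\kappa$. These matrices are $\calF_t$--measurable. The $Q_t$ are decreasing orthogonal projectors, and $\|Q_tH_tQ_t\|_{op}\le\kappa$. Consequently,
\begin{align*}
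0\le\tr(Q_tH_t)&\le\tr(Q_{t-1}H_{t-1})+k\beta^2-\kappa\rk\Pi_t,\\
\|H_t\|_F^2&\le\|H_{t-1}\|_F^2+2k\kappa\beta^2+k\beta^4 .
\end{align*}
Summing, we obtain for all $t\le n$
\begin{equation}\label{Hbounds}
\rk(I-Q_t)\le kT^4,\qquad\tr H_t\le kT,\qquad\|H_t\|_{op}\le\iota:=\sqrt{kT(2\kappa+\beta^2)}\to0 .
\end{equation}

Consider the potential
\[
\Psi_t=\E|(I-Q_t)G|^2+\E|Q_tS_t|^2,\qquad\Psi_0=0 .
\]
Apply Lemma~\ref{LemScore}(iii) to $Q_t$, and use $|x-y|^2\le2|x|^2+2|y|^2$ on the range of $I-Q_t$. This gives a standard normal vector $G_t'$, independent of $\calF_t$, with
\begin{equation}\label{couple}
\E|G-G_t'|^2\le2\Psi_t+2kT^4 .
\end{equation}
By \eqref{Hbounds} it follows that
\begin{equation}\label{GHG}
\E\,G^\top H_tG\le2\,\E\tr H_t+2\iota\,\E|G-G'_t|^2\le2kT+4\iota(\Psi_t+kT^4).
\end{equation}

Next we bound the increments of the potential. By Lemma~\ref{LemScore}(i) and (ii),
\begin{align}
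\Psi_t-\Psi_{t-1}&=\E\tr(Q_{t-1}J_t)+\E|\Pi_tG|^2-\E|\Pi_tS_t|^2\notag\\
&\le\E\tr(Q_{t-1}J_t)+2\,\E\rk\Pi_t .\label{incr}
\end{align}
Since $\Sigma(g)\succeq I$, formula \eqref{Fisher} yields
\[
J_t\preceq\beta^2\big(|P_tG|^2P_t+P_tGG^\top P_t\big).
\]
Suppose $P_tG\ne0$, since otherwise $J_t=0$. Put $e=P_tG/|P_tG|$ and $a_t=|Q_{t-1}e|^2$. Completing $e$ to an orthonormal basis of the range of $P_t$ shows that $\tr(Q_{t-1}P_t)\le k-1+a_t$. Therefore
\[
\tr(Q_{t-1}J_t)\le\beta^2|P_tG|^2(k-1+2a_t).
\]
On the other hand,
\[
|P_tG|=\langle e,G\rangle\le\sqrt{1-a_t}\,|(I-Q_{t-1})G|+|P_tQ_{t-1}G| .
\]
These two inequalities produce the trade--off in \eqref{ckdef}. With $C_\varepsilon=(1+4/\varepsilon)(k+1)$, they give
\[
\tr(Q_{t-1}J_t)\le(1+\varepsilon/4)\,c_k\beta^2|(I-Q_{t-1})G|^2+C_\varepsilon\beta^2|P_tQ_{t-1}G|^2 .
\]
Insert this into \eqref{incr} and sum over time. Since $\beta^2\sum_{j\le t}|P_jQ_{j-1}G|^2=G^\top H_tG$, the bounds \eqref{Hbounds} and \eqref{GHG} imply
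\[
(1-4C_\varepsilon\iota)\Psi_t\le C_\varepsilon'T^4+(1+\varepsilon/4)\,c_k\beta^2\sum_{j<t}\Psi_j,\qquad t\le n,
\]
where $C_\varepsilon'$ depends only on $k$ and $\varepsilon$. As $\iota\to0$, the discrete Gronwall inequality gives $\Psi_n\le2C_\varepsilon'T^4e^{(1+\varepsilon/2)c_kT}$ for large $d$, uniformly over detectors. The assertion follows from \eqref{couple}, because $T\to\infty$.
\end{myproof}

The next lemma converts these bounds into bounds on the delay. Part (i) is the argument of \citet{Lai1998}. Call $\Sigma$ \emph{admissible} if independent Gaussian observations changing from $\calN(0,I)$ to $\calN(0,\Sigma)$ belong to the problem at hand.

\begin{Lemma}\label{LemRed}
Suppose a detector has $\E\tau\ge\gamma$ for i.i.d.\ $\calN(0,I)$ data, and let $1\le n<\gamma$.
\begin{itemize}
\item[(i)] There are a detector running for $n$ steps, which is preset if the original one is, and an event $\calE\in\calF_n$ with the following properties. We have $P_n^0(\calE)\le n/\gamma$, and the worst--case delay of $\tau$ is at least $n(1-P_\Sigma(\calE))$ for each admissible $\Sigma$. Here $P_\Sigma$ refers to i.i.d.\ $\calN(0,\Sigma)$ data.
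\item[(ii)] Suppose that $n\le\gamma^{3/4}/64$, that $\Sigma(G)$ is admissible with probability at least $1/3$, and that the detector in (i) has $\KL(\bar P_n\|P_n^0)\le L/24$. Then the worst--case delay of $\tau$ is at least $n/2$.
\end{itemize}
\end{Lemma}

\begin{myproof}{Lemma~\ref{LemRed}}
In the absence of a change there is $\nu$ with $\P(\tau>\nu)>0$ and $\P(\tau\le\nu+n\mid\tau>\nu)\le n/\gamma$. Otherwise
\[
\E\tau\le n\sum_{j\ge0}\P(\tau>jn)<n\sum_{j\ge0}(1-n/\gamma)^j=\gamma .
\]
Regard $(\omega,Z_1,\ldots,Z_\nu)$, conditioned on $\tau>\nu$, as a new randomization. Its law does not depend on $\Sigma$, and it is independent of the later data. The event $\calE=\{\tau\le\nu+n\}$ proves (i).

Under the assumptions of (ii), data processing gives
\[
\bar P_n(\calE)\le\frac{\KL(\bar P_n\|P_n^0)+\log2}{\log(\gamma/n)}\le\frac{L/24+\log2}{L/4+6\log2}=\frac16 .
\]
Hence $P_\Sigma(\calE)\le1/2$ for some admissible $\Sigma$.
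\end{myproof}

\begin{myproof}{Theorem~\ref{ThI}}
\emph{Lower bounds.} Let $N=pr$ and $\sigma^2=9\varrho^2/N$, so that $\sigma^2N\le1/4$. Define
\[
B_{ij}(g)=\sigma\sin g_{ij},\qquad\Delta(g)=\begin{pmatrix}0&B(g)^\top\\B(g)&0\end{pmatrix},\qquad\Sigma(g)=I+\Delta(g).
\]
Then $\|B\|_F\le1/2$, and the eigenvalues of $\Sigma$ lie in $[1/2,3/2]$. The average of the variables $\sin^2G_{ij}$ lies in $[0,1]$ and has mean $(1-e^{-2})/2>0.43$. So it exceeds $1/9$ with probability at least $1/3$, and on this event $\Sigma(G)$ is admissible.

For covariance matrices with eigenvalues in $[1/2,3/2]$, the Kullback--Leibler divergence is at most a constant times the squared Frobenius distance. Thus Theorem~\ref{ThQuad} applies with $A_1=C\sigma^2$. Let $e_1,\ldots,e_r$ and $f_1,\ldots,f_p$ be the rows of $V$, written as vectors in $\R^k$. We have $\sum_j|e_j|^2\le s$ and $\sum_i|f_i|^2\le k$, so
\begin{equation}\label{HS}
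\sum_{i,j}\|f_ie_j^\top+e_jf_i^\top\|_F^2\le4ks .
\end{equation}
By \eqref{Fisher} we can take $A_2=8\sigma^2ks$.

To bound $\chi^2$, let $B,B'$ be independent copies of $B(G)$, and put $X=B^\top B'$. A Gaussian integral gives
\[
1+\chi^2=\E\det(I-\Delta\Delta')^{-1/2}=\E\det(I_r-X)^{-1}=\E e^{\Xi},\qquad\Xi=\sum_{j\ge1}\frac{\tr X^j}{j}.
\]
Here $|\tr X|\le1/4$, $\|X\|_F\le1/4$, and $|\tr X^j|\le\|X\|_F^j$ for $j\ge2$. Hence $|\Xi|\le|\tr X|+\|X\|_F^2\le1$. The odd terms of $\Xi$ have mean zero by symmetry. By independence of the entries, $\E(\tr X)^2$ and $\E\tr X^2$ are at most $N\sigma^4\le\sigma^2$. Each entry of $X$ has fourth moment at most $3p^2\sigma^8$. Since $r^2\le N$, Minkowski's inequality gives
\[
\E\|X\|_F^4\le3r^4p^2\sigma^8\le3\sigma^2(\sigma^2N)^3\le\sigma^2 .
\]
Using $e^\Xi\le1+\Xi+\Xi^2$, we conclude that $\chi^2\le C\sigma^2$. Theorem~\ref{ThQuad} now yields
\begin{equation}\label{KL1}
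\KL(\bar P_n\|P_n^0)\le C(n^2\sigma^4ks+n\sigma^2).
\end{equation}

Convexity and the chain rule also give $\KL(\bar P_n\|P_n^0)\le C\sum_{t\le n}\E\|V_t^\top\Delta V_t\|_F^2$. The matrix $V_t^\top\Delta V_t$ has rank at most $2s$ and norm at most $\|B\|_{op}$. A $p\times r$ matrix with independent centered entries bounded by $\sigma$ satisfies $\E\|B\|_{op}^2\le C\sigma^2(p+r)$ \citep[Theorem~4.4.5]{Vershynin2018}. For a preset detector, $V_t$ is independent of $G$, and we can use \eqref{HS} instead. Hence
\begin{equation}\label{KL2}
\KL(\bar P_n\|P_n^0)\le Cn\sigma^2sp\ \ \text{in general},\qquad\KL(\bar P_n\|P_n^0)\le Cn\sigma^2ks\ \ \text{if preset}.
\end{equation}
For small $c$, the three bounds in \eqref{KL1} and \eqref{KL2} are at most $L/24$ when $n$ is, respectively, the integer part of
\[
c\,\frac{dr}{\varrho^2}\sqrt{\frac L{ks}},\qquad c\,\frac{rL}{s\varrho^2},\qquad c\,\frac{drL}{ks\varrho^2}.
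\]
Each of these numbers is at most $cd^2L/\varrho^2\le c\gamma^{2/3}L\le12c\gamma^{3/4}$. So Lemma~\ref{LemRed}(ii) applies whenever $n\ge1$. Since the delay is always at least one, the lower bounds follow.

\emph{False alarms.} Condition on the history up to the start of step 3 of a cycle. The summands of $\calT$ have conditional means $\langle A,U_2^\top B_tU_1\rangle$, which are bounded by $\|B_t\|_F$. By A--i, the centered summands have conditional moment generating functions at most $e^{Cz^2}$ for $|z|\le c$. This remains true for $k=1$, because the extra term in \eqref{polar} is centered and subexponential.

Suppose that $\|B_t\|_F^2\le L/n$ for all $t$. As $n\ge L$, we may take $z=c\sqrt{L/n}$ and get
\[
\P\big(\calT\ge C_1\sqrt{nL}\big)\le\exp\{-c(C_1-1)L+Cc^2L\}\le e^{-L}
\]
for a suitable $C_1=C_1(K)$. At most $t/2$ cycles end by time $t$, which proves \eqref{FA}.

\emph{Delay.} Consider a cycle starting after the change, conditionally on the past. Put $\tilde B=U_2^\top BU_1$ and $b=\|\tilde B\|_F$. A coordinate $x$ of a uniform unit vector satisfies $\E x^4\le3(\E x^2)^2$. By Minkowski's inequality, the second moment of $\|BU_1\|_F^2$ is thus at most three times its squared mean, and its mean is $s'\|B\|_F^2/r$. The Paley--Zygmund inequality, applied to $U_1$ and then in the same way to $U_2$, gives $\P(b\ge b_0)\ge1/144$.

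Fix frames with $b\ge b_0$. The error $\hat B-\tilde B$ is a sum of martingale differences. By A--i, a quadratic form with coefficient matrix $H$ has conditional second moment at most $(\tr HM_t)^2+C\|H\|_F^2$. Moreover, $\E\|D_t\tilde B\|_F^2=k'b^2/p'$ and $\|D_t\tilde B\|_F\le b$. Therefore
\[
\E\|\hat B-\tilde B\|_F^2\le C\,\frac{p'^2s'}{nk'},\qquad\E\langle\hat B-\tilde B,\tilde B\rangle^2\le C\,\frac{p'}{nk'}\,(b^4+b^2).
\]
The extra term in \eqref{polar} obeys the same bounds. By \eqref{cycle} we have $nb_0^2\ge C_2p'/k'$ and $b_0\le1$, so the second bound is at most $2Cb^4/C_2$. For large $C_2$, it follows that with probability at least $1/2$,
\[
\langle\hat B,\tilde B\rangle\ge\frac{b^2}2,\qquad\|\hat B\|_F^2\le C\Big(b^2+\frac{p'^2s'}{nk'}\Big).
\]
On this event $\mu=\langle A,\tilde B\rangle$ is positive, and
\[
n\mu^2\ge c\min\Big(nb^2,\frac{n^2b^4k'}{p'^2s'}\Big)\ge cC_2L .
\]
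Given the first stage, $\calT$ has mean $n\mu$ and variance at most $Cn$. For large $C_2=C_2(K)$, Chebyshev's inequality shows that it reaches the threshold with probability at least $1/2$.

Thus each complete post--change cycle signals with conditional probability at least $1/576$, and the delay is at most $Cn$. Since $k'\asymp k$, $s'\asymp s$ and $p\asymp d$, inserting $p'=p$ and $p'=k'$ into \eqref{cycle} gives the two rates.
\end{myproof}

\begin{myproof}{Theorem~\ref{ThII}}
\emph{Lower bounds.} Use $\Sigma(g)=I+\beta gg^\top$ with $\beta=(1+d^{-1/3})\theta/d$. Then $\Sigma(G)$ is admissible with probability tending to one. With $P_t=V_tV_t^\top$, the cumulated conditional divergence is
\begin{equation}\label{In}
I_t=\sum_{j\le t}\KL\big(\calN_{G,V_j}\|\calN(0,I_k)\big)\le\frac{\beta^2}4\sum_{j\le t}|P_jG|^4 .
\end{equation}
For a preset detector, $\KL(\bar P_n\|P_n^0)\le\E I_n\le n\beta^2k(k+2)/4$. Lemma~\ref{LemRed}(ii) with $n=\lfloor cd^2L\rfloor$ gives $\calD^{pre}\ge cd^2L$.

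For a general detector, fix $0<\varepsilon<1$ and put
\[
n=\Big\lfloor\frac{(1-\varepsilon)\log L}{2c_k\beta^2}\Big\rfloor,\qquad T=n\beta^2 .
\]
Then $T\to\infty$ and $T=O(\log d)$. Apply Theorem~\ref{ThExp} to the detector from Lemma~\ref{LemRed}(i). The seminorm $\|g\|_*=(n^{-1}\sum_{t\le n}|P_tg|^4)^{1/4}$ is $\calF_n$--measurable and bounded by $|g|$. Hence $\|G\|_*\le\|G'\|_*+|G-G'|$, and $\E\|G'\|_*^4=k(k+2)$. By \eqref{In}, uniformly over detectors,
\[
I_n\le\tfrac14T\|G\|_*^4=O_\P\big(Te^{2(1+\varepsilon)c_kT}\big)=O_\P\big(L^{1-\varepsilon^2}\log L\big)=o_\P(L).
\]

Write $\Lambda_t=\Lambda_t(G)$. For $z>0$, let $\sigma$ be the largest $t\le n$ with $I_t\le zL$. Given $G$, the sequence $I_t$ is predictable and nondecreasing, so $\sigma$ is a stopping time. We have $\E\Lambda_\sigma=\E I_\sigma\le zL$ and $\E\Lambda_\sigma^-\le\E e^{-\Lambda_\sigma}=1$. Thus
\[
\P(\Lambda_n>L/5)\le\P(I_n>zL)+5(zL+1)/L .
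\]
As $z$ is arbitrary, the left side tends to zero. Since $\gamma\ge d^3$, we have $n/\gamma\le e^{-L/4}$ for large $d$. A change of measure gives
\[
\bar P_n(\calE)\le e^{L/5}P_n^0(\calE)+\P(\Lambda_n>L/5)\to0 .
\]
So $P_\Sigma(\calE)=o(1)$ for some admissible $\Sigma$, and the delay is at least $(1-o(1))n$. Letting $\varepsilon\to0$ proves the lower bound for $\calD$.

\emph{False alarms.} Since $\lambda L\le C$ and $\ell\to\infty$, we have $\delta\to0$. The projections are orthonormal. If $\delta\le1/8$ and the covariance matrices are at most $(1+\delta)I$, then
\[
\log\E\big(e^{\delta|Z_t|^2}\mid\calF_{t-1}\big)\le-\tfrac k2\log\big(1-2\delta(1+\delta)\big)\le k\delta+4k\delta^2 .
\]
Thus $\exp(\sum_{i=j}^tX_i)$, $t\ge j$, is a supermartingale with mean at most one. By Ville's inequality it reaches $2\gamma$ with probability at most $1/(2\gamma)$. A union bound over the starting points $j$ gives \eqref{FA}.

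\emph{One step of the projection vector.} Consider a step after the change, conditionally on the past. Write $v=v_{t-1}$ and drop the index $t$. Let $u$ be a unit eigenvector of $\Delta$ with eigenvalue $\theta_1\ge\theta$. Put
\[
x=\sqrt{d-1}\,\langle u,v\rangle,\qquad\zeta=\sqrt{d-1}\,\langle u,\xi\rangle,\qquad q=\E|Z|^2-k,\qquad h=k-1+2a .
\]
Note that $\lambda=h\eta^2/2$. Since $\Delta\succeq0$ and $a\le1/2$,
\begin{equation}\label{q}
C\ge q=\E\tr(V^\top\Delta V)\ge\tfrac12v^\top\Delta v\ge\frac{\theta x^2}{2(d-1)} .
\end{equation}
We have $\E w_jw_j^\top=(I-vv^\top)/(d-1)$, and the law of $(w_1,\ldots,w_k)$ is invariant under sign changes. Hence
\[
\E\xi=\frac{h\sqrt{1-a}}{d-1}(I-vv^\top)\Delta v,\qquad\eta\,\E\zeta=2\lambda\,\frac{\theta_1-v^\top\Delta v}{\theta}\,x .
\]
For standard normal $Z$, the coefficients $\sqrt a(Z_1^2-1),Z_1Z_2,\ldots,Z_1Z_k$ of $\xi$ have second moment matrix $\operatorname{diag}(2a,1,\ldots,1)$. Given $V$, their actual second moments differ from these values by $O(\tr V^\top\Delta V)$. Further, $\E(\tr V^\top\Delta V)^2\le Cq$. The variables $\sqrt{d-1}\,\langle u,w_j\rangle$ have bounded moments of every order and variance $1-\langle u,v\rangle^2=1-O(q)$. By the Cauchy--Schwarz inequality,
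\[
\E|\xi|^2=h+O(\sqrt q),\qquad\E\zeta^2=h+O(\sqrt q),
\]
and all moments of $|\xi|$ and $\zeta$ are bounded.

Since $\xi\perp v$, the next value of $x$ is $x'=e^{-y}(x+\eta\zeta)$, where $y=\frac12\log(1+\eta^2|\xi|^2)$. Let $\phi$ be a function with
\begin{equation}\label{phi}
x\phi'(x)\ge0,\qquad|\phi^{(j)}(x)|\le C(1+|x|)^{-j},\quad j=1,2,3 .
\end{equation}
Expanding first in $y$ and then in $\eta\zeta$ gives, uniformly in $x$,
\[
\phi(x')=\phi(x)+\eta\zeta\phi'(x)+\tfrac12\eta^2\zeta^2\phi''(x)-y\,x\phi'(x)+O\big(|\eta\zeta|^3+y|\eta\zeta|+y^2\big).
\]
Take expectations, and use $\theta_1\ge\theta$ and \eqref{q}. This yields
\begin{equation}\label{drift}
\E\phi(x')-\phi(x)\ge\lambda\big\{x\phi'(x)+\phi''(x)-C\sqrt q-C\eta\big\}.
\end{equation}

\emph{A Lyapunov function.} With $w=3+x^2$, the function $f(x)=x/w+16x/w^2$ satisfies
\[
xf(x)+f'(x)=1+\frac{6(2w^2-15w+32)}{w^3}\ge1 .
\]
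Fix a smooth even function $\psi:\R\to[0,1]$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Put $x_*=L^{1/4}$ and $\phi(x)=\int_0^xf(z)\psi(z/x_*)\,dz$. Then \eqref{phi} holds with a constant independent of $L$. Moreover,
\[
0\le\phi\le\tfrac14\log L+C,\qquad x\phi'(x)+\phi''(x)\ge1-C\,\mathbf 1_{|x|>x_*}.
\]
Let $x_t=\sqrt{d-1}\,\langle u,v_t\rangle$ and define
\[
\Phi_t=\phi(x_t)+\frac{\ell^3}LW_t\ge0 .
\]
By \eqref{tuning} and \eqref{cusum}, the second term has conditional drift at least $\lambda(\Omega q-4k/\ell)$, where $\Omega=\ell/\sqrt{\lambda L}\ge c\ell$. One half of $\Omega q$ absorbs the error in \eqref{drift}, because $\Omega q/2-C\sqrt q\ge-C^2/(2\Omega)$. The other half compensates for the truncation of $\phi$. Indeed, if $|x|>x_*$, then \eqref{q} gives $q\ge c\sqrt{\lambda L}$, so that $\Omega q\ge c\ell\to\infty$. Since $\eta=O(1/\ell)$, we obtain for large $d$, in every state,
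\begin{equation}\label{Lyap}
\E(\Phi_t-\Phi_{t-1}\mid\calF_{t-1})\ge\lambda(1-C/\ell),\qquad t>\nu .
\end{equation}

\emph{Delay.} Condition on $\calF_\nu$, on the event $\tau>\nu$. For $j\ge1$ let $\sigma=\min(\tau,\nu+j)$. For every $A>0$ we have $X_t\le A+X_t^2/A$. Also $\E(X_t^2\mid\calF_{t-1})\le C\delta^2$ and $W_{\sigma-1}<\log(2\gamma)$. Hence
\begin{equation}\label{over}
\E W_\sigma\le\log(2\gamma)+A+CA^{-1}\delta^2\,\E(\sigma-\nu).
\end{equation}
Take $A=1$ and note that $\ell^3\delta^2/L=\lambda/\ell$. Optional stopping in \eqref{Lyap} gives
\[
\lambda(1-C/\ell)\,\E(\sigma-\nu)\le\tfrac14\log L+C\ell^3 .
\]
Let $j\to\infty$. Since $\ell^4=\log L$, we arrive at
\[
\E(\tau-\nu)\le\big(1+O(1/\ell)\big)\frac{\log L}{4\lambda}=(1+o(1))\,\frac{d^2\log L}{2c_k\theta^2}.
\]

It remains to bound $\calD^{pre}$ from above. Run \eqref{cusum} with $\delta=\theta/(8d)$ and independent uniformly distributed frames $V_t$. The proof of \eqref{FA} is unchanged. After the change, $X_t$ has mean $k\delta\tr(\Delta)/d-4k\delta^2\ge4k\delta^2$. Optional stopping and \eqref{over}, with a large constant $A$, give a delay of at most $CL/\delta^2\le Cd^2L$.
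\end{myproof}

\end{document}
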